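# The Exact Trade-off Between Regret and Rationality in Two-Agent Repeated Games, and a Phase Transition for Many Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning algorithm is *$c$-rational* if no agent can multiply its long-run payoff by more than $c$ by abandoning the algorithm while the others keep it. No-regret algorithms are not $c$-rational for any $c$, and the known perfectly rational ($c=1$) variants carry no regret guarantee once they start to punish. We ask how far the two properties can be combined in finite games with unknown, deterministic, positive payoffs under perfect monitoring. Call an algorithm *$\alpha$-consistent* if, against arbitrary opponents, it asymptotically earns an $\alpha$ fraction of the payoff of the best fixed action in hindsight.

For two agents, we show that perfect rationality in all games is compatible with $\alpha$-consistency if and only if $\alpha\le 1/2$, and that the same threshold holds for swap regret. We find the optimal $c$ in closed form for every $\alpha<1$, and give an algorithm that is optimal in each individual game. For $n$ agents who randomize independently, the optimal $c$ is at most $n$ when $\alpha\le1/2$. For each fixed $\alpha\in(1/2,1)$ it is $\Theta\big((\alpha/(1-\alpha))^n\big)$.

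## 1. Introduction

An agent that is handed a learning algorithm needs two assurances. If the others run the same algorithm, it should have little reason to switch. If they do something else, the algorithm should still learn to respond to them. The first requirement is the *learning equilibrium* of Brafman and Tennenholtz (2002). The usual form of the second is vanishing regret (Hart and Mas-Colell, 2000).

The two requirements conflict, because an opponent who commits to a strategy forces a no-regret learner to accommodate it (Deng et al., 2019). Brown et al. (2023) show that, in almost every game without a pure Nash equilibrium, no pair of no-swap-regret algorithms is in equilibrium. Bajaj et al. (2024) measure the incentive to switch by the *rationality ratio*, and prove that it is unbounded for fictitious play and regret matching. They then obtain perfect rationality, under a condition on the game, by adding a minimax punishment. That punishment disregards the punisher's own payoff, so the regret guarantee is lost as soon as an opponent behaves differently.

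This leaves open whether a rational algorithm can keep any regret guarantee against arbitrary opponents. We settle the question for two agents, in the perfect monitoring model of Bajaj et al. Payoffs in that model are positive and have no uniform bound. We therefore measure regret multiplicatively, like the rationality ratio, using the $\alpha$-regret of Kakade et al. (2009). The smallest worst-case rationality ratio of an $\alpha$-consistent algorithm for two agents turns out to be

$$
c^*(\alpha)=\begin{cases}1, & 0<\alpha\le \tfrac12,\\[2pt] 2\alpha, & \tfrac12\le\alpha\le\alpha_0,\\[2pt] \Big(\dfrac1{\sqrt{1-\alpha}}-\sqrt{2-\dfrac1\alpha}\,\Big)^2, & \alpha_0\le\alpha<1,\end{cases}\tag{1}
$$

where $\alpha_0\approx0.7675$ is the point of $[2/3,1)$ at which the last two expressions agree.

In particular, one algorithm is an exact equilibrium against itself in every finite two-agent game with positive payoffs, and also secures half of the hindsight benchmark against every opponent. No larger fraction is possible. The value $1/2$ is critical for many agents as well. Up to it, the optimal ratio is at most the number of agents. Above it, the ratio is exponential in that number, and we determine it up to a factor depending only on $\alpha$.

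The closest earlier result is Theorem 2 of Brown et al. (2023). Under a nondegeneracy assumption, it states that some pair of no-swap-regret algorithms is in equilibrium in a known game exactly when a correlated equilibrium gives both agents their Stackelberg values. Our game-by-game characterization is an analogue for $\alpha<1$ and unknown games. The main new work is to show that the analogous condition *always* holds at $\alpha=1/2$, and to compute how badly it can fail above $1/2$. DiGiovanni and Tewari (2022) also balance adaptation against exploitability, but their regret guarantees concern specified classes of opponents.

We borrow several tools. The division into exploration, exploitation and punishment, and the replacement of unknown payoffs by zero, follow Bajaj et al. (2024). Following a schedule with a regret-minimizing fallback appears in Brown et al. (2023). Our use of approachability follows Arunachaleswaran et al. (2024). The commitment value below is a multiplicative version of the robust Stackelberg value of Gan et al. (2023). Linear programming duality over coarse correlated equilibria is familiar from price of anarchy bounds (Nadav and Roughgarden, 2010).

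Section 2 gives the model. Section 3 presents the lower bounds and Section 4 the algorithms. Section 5 tabulates the bounds, and Section 6 concludes. All proofs are in the Appendix.

## 2. Model and Definitions

**Definition 2.1 (Stage Game).** A stage game $\mathcal G$ has $n\ge2$ agents, finite action sets $A_i$, and payoff functions $R_i:A\to(0,\infty)$, where $A=\prod_iA_i$. Payoffs extend linearly to distributions.

The game is repeated with simultaneous moves. The agents know their indices and the ordered action sets, but initially they know no payoffs. Monitoring is *perfect*: after each round, everyone sees all actions and all realized payoffs. An *algorithm* $\mathcal A$ gives each agent a map from histories to mixed actions, and the agents randomize independently. The value of agent $i$ is $U_i=\liminf_T\mathbb E\big[\frac1T\sum_{t\le T}R_i(a^t)\big]$.

**Definition 2.2 (Rationality Ratio; Bajaj et al., 2024).** The ratio of $\mathcal A$ in $\mathcal G$ is
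$$s_{\mathcal G}(\mathcal A)=\max_i\ \sup_{\mathcal A_i'}\ \frac{U_i(\mathcal A'_i,\mathcal A_{-i})}{U_i(\mathcal A)}\ \ge 1 .$$
The deviation $\mathcal A_i'$ may depend on $\mathcal G$. The algorithm is *$c$-rational* if $s_{\mathcal G}(\mathcal A)\le c$ in every game, and *perfectly rational* if it is $1$-rational.

Fix $\alpha\in(0,1)$ and write $\varepsilon=1-\alpha$ throughout. For $\varphi\in\Delta(A)$, agent $i$'s *$\alpha$-inequalities* are
$$R_i(\varphi)\ge\alpha R_i(a_i',\varphi_{-i})\qquad\text{for all }a_i'\in A_i .$$
Its stronger *$\alpha$-swap inequalities* are
$$R_i(\varphi)\ge\alpha\sum_a\varphi(a)R_i(\psi(a_i),a_{-i})\qquad\text{for all }\psi:A_i\to A_i .$$
A distribution that satisfies every agent's $\alpha$-inequalities is an *$\alpha$-coarse correlated equilibrium* ($\alpha$-CCE). These distributions form a polytope, which contains the Nash equilibria.

**Definition 2.3 (Consistency).** An algorithm is *$\alpha$-consistent* if the following holds in every game, for every agent $i$ that follows it, however the others behave. Almost surely, every limit point of the empirical distribution of play satisfies $i$'s $\alpha$-inequalities. *$\alpha$-swap-consistency* is defined in the same way.

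Thus the agent earns at least $\alpha$ times the payoff of the best fixed action in hindsight, minus $o(T)$. We write $c_n(\alpha)$ for the infimum of $\sup_{\mathcal G}s_{\mathcal G}(\mathcal A)$ over $\alpha$-consistent algorithms for $n$ agents.

**Definition 2.4 (Commitment Value).** Let $n=2$. A mixed action $y$ of agent 2 is an *$\alpha$-response* to $x\in\Delta(A_1)$ if $R_2(x,y)\ge\alpha\max_bR_2(x,b)$. Put
$$W_1(x)=\min\{R_1(x,y): y\text{ is an $\alpha$-response to }x\},\qquad V_1=\sup_xW_1(x).$$
Define $W_2$ and $V_2$ symmetrically, and let
$$\rho_\alpha(\mathcal G)=\min_{\mu\text{ an $\alpha$-CCE}}\ \max\Big\{1,\frac{V_1}{R_1(\mu)},\frac{V_2}{R_2(\mu)}\Big\}.\tag{2}$$

## 3. Irrationality of Consistent Algorithms

Consistency restricts both what self-play can achieve and how hard a deviator can be punished. The lower bounds in this section hold even for algorithms that are told the game.

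**Lemma 3.1.** *Let $\mathcal A$ be $\alpha$-consistent. In every game there is an $\alpha$-CCE $\mu$ with $U_i(\mathcal A)\le R_i(\mu)$ for all $i$. If $n=2$, then $s_{\mathcal G}(\mathcal A)\ge\rho_\alpha(\mathcal G)$.*

The algorithms of Bajaj et al. are designed to reproduce classical dynamics in self-play. The next result shows that self-play itself has to change if any regret guarantee is to be kept.

**Theorem 3.2.** *Let $\alpha>0$. Suppose a two-agent algorithm is $\alpha$-consistent and, in every game, its empirical distribution in self-play converges almost surely to the set of exact coarse correlated equilibria. Then it is not $c$-rational for any $c$.*

The remaining bounds, both lower and upper, rest on a dual object.

**Definition 3.3 (Certificate).** A certificate consists of scales $\sigma_i\ge0$, weights $\theta_i\in[0,1]$ and mixed actions $p_i\in\Delta(A_i)$ such that, with $u_i=\sigma_iR_i$ and $\beta_i=\alpha(1-\theta_i)$,
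$$\sum_iu_i(a)\le1+\sum_i\beta_i\,u_i(p_i,a_{-i})\qquad\text{for all }a\in A.\tag{3}$$

**Lemma 3.4.**

1. *Every certificate and every $\alpha$-CCE $\mu$ satisfy $\sum_i\theta_iu_i(\mu)\le1$.*
2. *Let $L_1,\dots,L_n\ge0$ and $c>0$. If every certificate satisfies $\sum_i\theta_i\sigma_iL_i\le c$, then some $\alpha$-CCE $\mu$ has $cR_i(\mu)\ge L_i$ for all $i$.*

**Theorem 3.5.** *For every $\alpha\in(0,1)$, $c_2(\alpha)\ge c^*(\alpha)$. The bound already holds over $2\times2$ games.*

The two nontrivial branches of (1) have different causes. On the middle branch, each agent can force the other to yield an $\alpha$ fraction of the time, and self-play cannot honor both claims. On the last branch, a single agent can force cooperation that consistent self-play is unable to sustain. With many agents, this second effect compounds.

**Theorem 3.6.** *For every $n\ge2$ and $\alpha\in(0,1)$,*
$$c_n(\alpha)\ge\frac{(1-\sqrt{1-\alpha})^2}{\alpha}\Big(\frac{\alpha}{1-\alpha}\Big)^{n-1}.$$

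## 4. Rational Learning Algorithms

Our algorithms share the following structure.

**Exploration Sub-Phase:** The agents play each profile in $A$ once, in lexicographic order, and so learn the game.

**Exploitation Sub-Phase:** They compute a target $\mu\in\Delta(A)$ by a fixed common rule. They then follow a fixed sequence of profiles whose empirical distribution converges to $\mu$.

**Punishment Phase:** Both sub-phases are deterministic, so any departure is seen at once. The others then punish the first agent to depart forever, with ties broken by index. In round $t$, a punisher plays uniformly with probability $t^{-1/2}$. Otherwise it plays the mixed action specified below.

### 4.1. Rational Approachability for Two Agents

We use the following form of Blackwell's (1956) theorem. Let $X,Y$ be finite sets and let $C\subseteq\Delta(X\times Y)$ be closed and convex. Suppose that for every $x\in\Delta(X)$ there is $y\in\Delta(Y)$ with $x\otimes y\in C$. Then some deterministic rule chooses $y^t\in\Delta(Y)$ from $a^1,\dots,a^{t-1}\in X$ so that the distance from $\frac1T\sum_{t\le T}a^t\otimes y^t$ to $C$ tends to zero for every sequence $(a^t)$.

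Suppose agent 1 has departed; the other case is symmetric. For a nonempty set $X\subseteq A_1$ of rows, let $C(X)$ be the set of $\varphi\in\Delta(X\times A_2)$ that satisfy agent 2's $\alpha$-swap inequalities and
$$R_1(\varphi)\le\sup_{x\in\Delta(X)}W_1(x).$$
This set depends only on the payoffs in the rows $X$. It meets Blackwell's condition, since $x\otimes y\in C(X)$ when $y$ attains $W_1(x)$.

Let $X_t$ be the set of rows that have been completely observed before round $t$. Agent 2 uses Blackwell's rule for $C(X_t)$. It restarts the rule whenever $X_t$ grows, and does not update it in rounds with $a_1^t\notin X_t$. While $X_t$ is empty, it plays its first action.

**Lemma 4.1.** *Suppose agent 2 follows this algorithm and agent 1 behaves arbitrarily. Almost surely, one of the following holds.*

1. *Agent 1 never departs, and the empirical distribution converges to $\mu$.*
2. *Every limit point $\varphi$ of the empirical distribution satisfies $R_1(\varphi)\le V_1$ and agent 2's $\alpha$-swap inequalities.*

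Let R-A$(\alpha)$ denote this algorithm when the target is a minimizer in (2).

**Theorem 4.2.** *R-A$(\alpha)$ is $\alpha$-consistent, and its ratio in every two-agent game $\mathcal G$ is $\rho_\alpha(\mathcal G)$. Hence no $\alpha$-consistent algorithm has a smaller ratio in any such game.*

It remains to bound $\rho_\alpha$. At $\alpha=1/2$, a direct construction gives a target that also controls swap regret.

**Theorem 4.3.** *There is a two-agent algorithm that is perfectly rational and $\frac12$-swap-consistent. For $\alpha>\frac12$, no two-agent algorithm is both perfectly rational and $\alpha$-consistent.*

**Theorem 4.4.** *For every $\alpha\in(0,1)$, R-A$(\alpha)$ is $c^*(\alpha)$-rational. Consequently $c_2(\alpha)=c^*(\alpha)$.*

### 4.2. Rational Regret Matching for Many Agents

Several punishers cannot correlate their actions secretly, so we use a different punishment. For a function $R\ge0$ on $A$, put
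$$\bar V_i(R)=\sup_b\ \min_\pi\ \max_{a_i}\ R\big(a_i,(\alpha b_j+\varepsilon\pi_j)_{j\ne i}\big),\tag{4}$$
where $b$ and $\pi$ range over $\prod_{j\ne i}\Delta(A_j)$. The target is an $\alpha$-CCE that minimizes $\max_i\bar V_i(R_i)/R_i(\mu)$.

Suppose agent $i$ is being punished. Let $\hat R_j^t$ agree with $R_j$ on the profiles played before round $t$, and be zero elsewhere. Each $j\neq i$ runs regret matching on the vectors $g^t=\hat R^t_j(\cdot,a^t_{-j})$. That is, its recommendation $b_j^t$ is proportional to the positive part of $\sum_{s<t}(g^s-\langle b_j^s,g^s\rangle\mathbf 1)$, and is uniform if that part vanishes. For vectors with entries in $[0,M]$, this rule has regret at most $M\sqrt{|A_j|T}$ (the standard bound; see Cesa-Bianchi and Lugosi, 2006, Chapter 2).

The recommendations are functions of the public history. All punishers can therefore compute the same minimizer $\pi^t$ in (4) for $R=\hat R_i^t$ and $b=b^t$. Agent $j$ plays $\alpha b_j^t+\varepsilon\pi_j^t$.

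**Theorem 4.5.** *Let $\kappa=\max\{1,\alpha/(1-\alpha)\}$. This algorithm is $\alpha$-consistent and $c$-rational with $c=\max_{1\le\ell\le n}\ell\,\kappa^{n-\ell}$. Consequently:*

1. *If $\alpha\le\frac12$, then $c_n(\alpha)\le n$.*
2. *For each fixed $\alpha\in(\frac12,1)$, $c_n(\alpha)=\Theta\big((\alpha/(1-\alpha))^n\big)$ as $n\to\infty$.*

## 5. Numerical Results

Table 1 gives rounded values of the bounds above. No simulation is involved. Raising the guarantee from 50% to 75% of the benchmark costs a factor of $1.5$ with two agents, and a factor of at least $6561$ with ten.

| $\alpha$ | 0.5 | 0.6 | 0.75 | 0.8 | 0.9 |
|---|---|---|---|---|---|
| $c_2(\alpha)$, exact | 1 | 1.2 | 1.5 | 1.88 | 4.93 |
| $c_{10}(\alpha)$, lower bound | 1 | 8.7 | 6561 | $1.0\cdot10^5$ | $2.0\cdot10^8$ |
| $c_{10}(\alpha)$, upper bound | 10 | 51.3 | 19683 | $2.6\cdot10^5$ | $3.9\cdot10^8$ |

*Table 1. Optimal rationality ratios of $\alpha$-consistent algorithms.*

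## 6. Conclusion

With two agents, perfect monitoring and positive payoffs, exactly half of the no-regret guarantee can be kept at no cost in rationality. Formula (1) gives the cost of keeping more. With many agents, keeping any fixed fraction above one half has exponential cost.

We have not determined $c_n(\alpha)$ for $n\ge3$ and $\alpha\le1/2$ beyond the range $[1,n]$. Our guarantees concern long-run averages, and we make no claim about convergence rates or about computing the targets efficiently. Imperfect monitoring and stochastic games are not treated here.

## Appendix

### A. Proof of Lemma 3.1

Payoffs are bounded within each game. By Fatou's lemma, every limit point of the *expected* empirical distribution satisfies the $\alpha$-inequalities of each agent that follows $\mathcal A$. In self-play, any such limit point $\mu$ is therefore an $\alpha$-CCE. Since $U_i$ is a limit inferior, $U_i(\mathcal A)\le R_i(\mu)$ for all $i$.

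Now let $n=2$, and let agent 1 draw its action independently from $x$ in every round. Every limit point has the form $x\otimes y$, where $y$ is an $\alpha$-response to $x$. So agent 1 obtains at least $W_1(x)$. Take the supremum over $x$, and argue likewise for agent 2. ∎

### B. Proof of Theorem 3.2

For small $\eta>0$, add $\eta^2$ to every payoff in the following table.

| | $b$ | $q$ |
|---|---|---|
| $x$ | $1,\ \eta$ | $0,\ 0$ |
| $p$ | $2,\ 0$ | $\eta,\ 1$ |

Row $p$ is strictly dominant, so the only exact coarse correlated equilibrium is $(p,q)$. Self-play gives agent 1 the value $\eta+\eta^2$.

An $\alpha$-response to $x$ that puts weight $t$ on $b$ satisfies $t\eta+\eta^2\ge\alpha\eta$, so $t\ge\alpha-\eta$. By Appendix A, always playing $x$ earns at least $\alpha-\eta$. Let $\eta\to0$. ∎

### C. Proof of Lemma 3.4

For part 1, average (3) over $\mu$ and use $\beta_iu_i(p_i,\mu_{-i})\le(1-\theta_i)u_i(\mu)$.

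For part 2, suppose no such $\mu$ exists. The compact convex set of $\alpha$-CCE payoff vectors then misses $L/c+\mathbb R^n_{\ge0}$. Strict separation gives a nonzero $\gamma\ge0$, which we normalize so that
$$\max_{\mu\text{ an $\alpha$-CCE}}\sum_i\gamma_iR_i(\mu)=1<\frac1c\sum_i\gamma_iL_i .$$
By linear programming duality, there are multipliers $\lambda_{i,a_i'}\ge0$ such that, for all $a\in A$,
$$\sum_i\gamma_iR_i(a)+\sum_{i,a_i'}\lambda_{i,a_i'}\big(R_i(a)-\alpha R_i(a_i',a_{-i})\big)\le1 .$$
Put $\lambda_i=\sum_{a_i'}\lambda_{i,a_i'}$, $\sigma_i=\gamma_i+\lambda_i$, $\theta_i=\gamma_i/\sigma_i$ and $p_i=\lambda_{i,\cdot}/\lambda_i$. When a denominator vanishes, choose the corresponding quantity arbitrarily. This is a certificate with $\sum_i\theta_i\sigma_iL_i=\sum_i\gamma_iL_i>c$, a contradiction. ∎

### D. Proof of Theorem 3.5

The claim is trivial for $\alpha\le1/2$, so let $\alpha\ge1/2$. For $z\in[\varepsilon,1]$, write $\theta=(z-\varepsilon)/\alpha$ and $\beta=1-z=\alpha(1-\theta)$. Define
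$$h(z)=\theta\Big(1+\frac{\alpha\beta}{\varepsilon z}\Big)=\frac{\alpha+\varepsilon(2\alpha-1)-(2\alpha-1)z-\alpha\varepsilon/z}{\alpha\varepsilon}.$$
We first show that
$$c^*(\alpha)=\max\Big\{2\alpha,\ \max_{\varepsilon\le z\le1}h(z)\Big\}.\tag{5}$$

If $\alpha\le(\sqrt5-1)/2$, then $h$ is increasing on $[\varepsilon,1]$, with maximum $h(1)=1$. Otherwise the maximizer is $z=\sqrt{\alpha\varepsilon/(2\alpha-1)}\in[\varepsilon,1]$, and the maximum is $(1/\sqrt\varepsilon-\sqrt{2-1/\alpha})^2$. The function
$$\alpha\mapsto 1/\sqrt{1-\alpha}-\sqrt{2-1/\alpha}-\sqrt{2\alpha}$$
is convex, is negative at $(\sqrt5-1)/2$, and tends to infinity as $\alpha\to1$. It thus changes sign exactly once to the right of $(\sqrt5-1)/2$, at $\alpha_0$. This proves (5).

By Lemmas 3.1 and 3.4(1), every certificate gives the lower bound $\sum_i\theta_i\sigma_iV_i$ on the ratio. In both games below, we add $\eta^2$ to every payoff and take $\sigma_1=\sigma_2=1/(1+\eta+2\eta^2)$. As in Appendix B, an $\alpha$-response to $x$ puts weight at least $\alpha-\eta$ on $b$.

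*First game.*

| | $y$ | $b$ |
|---|---|---|
| $x$ | $0,\ 0$ | $1,\ \eta$ |
| $a$ | $\eta,\ 1$ | $\eta,\ \eta$ |

The weights $\theta_1=\theta_2=1$ give a certificate. We have $V_1\ge\alpha-\eta$, and the same bound holds for $V_2$ by symmetry. As $\eta\to0$, we obtain the lower bound $2\alpha$.

*Second game.* Fix $z\in[\varepsilon,1]$ and let $F=1/(\varepsilon z)$.

| | $b$ | $q$ |
|---|---|---|
| $x$ | $1+\beta F,\ \eta$ | $1,\ 0$ |
| $p$ | $F,\ 0$ | $0,\ 1/\varepsilon$ |

Take $\theta_1=\theta$, $\theta_2=0$, $p_1=p$ and $p_2=q$. Before $\eta^2$ is added, the quantity $R_1+R_2-\beta R_1(p,\cdot)-\alpha R_2(\cdot,q)$ equals $1+\eta$ at $(x,b)$ and $1$ at the other three profiles. So (3) holds. Also $V_1\ge1+(\alpha-\eta)\beta F$. As $\eta\to0$, we obtain the lower bound $h(z)$. ∎

### E. Proof of Theorem 3.6

Put $N=n-1$, $z=\sqrt\varepsilon$, $\beta=1-z$, $\theta=(z-\varepsilon)/\alpha$ and $F=1/(z\varepsilon^N)$. Agent 1 has actions $p,x,x_2,\dots,x_n$. Each other agent has actions $b$ and $q$. Let $d$ be the number of agents playing $q$, and define
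$$B_d=\binom Nd\alpha^d\varepsilon^{N-d},\qquad S_d=\sum_{e\ge d}B_e,\qquad f(d)=\frac{S_d}{\varepsilon dB_d}\quad(1\le d\le N).$$

The payoffs are as follows. Unlisted payoffs are zero, and then $\eta>0$ is added to every payoff.

- Under $p$, agent 1 receives $F$ if $d=0$, and each agent playing $q$ receives $f(d)$.
- Under $x$, agent 1 receives $\beta F$ if $d=0$.
- Under $x_j$, agent $j$ receives $1$ if it plays $b$.

*Self-play.* Take $\theta_1=\theta$ and $p_1=p$. For $j\ge2$, take $\theta_j=0$ and $p_j=q$. Consider (3) before $\eta$ is added, with unit scales. It is immediate under $x$ and under each $x_j$. Under $p$ it reads
$$zF\,\mathbf 1\{d=0\}+\varepsilon df(d)-\alpha(N-d)f(d+1)\le1,$$
where terms with a zero coefficient are omitted.

The first two terms sum to $S_d/B_d$, including when $d=0$. Since $\varepsilon(d+1)B_{d+1}=\alpha(N-d)B_d$, the subtracted term is $S_{d+1}/B_d$. So equality holds. After $\eta$ is added, the scales $\sigma_i=1/(1+n\eta)$ give a certificate. Lemmas 3.1 and 3.4(1) then yield
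$$U_1(\mathcal A)\le(1+n\eta)/\theta$$
for every $\alpha$-consistent $\mathcal A$.

*Deviation.* Fix $\delta\in(0,\alpha)$. In each round, agent 1 computes the others' mixed actions from the history. If some agent $j$ is about to play $b$ with probability below $\alpha-\delta$, agent 1 plays $x_j$ for the least such $j$. Otherwise it plays $x$.

Let $\nu_j$ be the expected fraction of the first $T$ rounds in which $x_j$ is played. Agent $j$'s expected average payoff is at most $\eta+(\alpha-\delta)\nu_j$, while the fixed action $b$ earns at least $\nu_j$ in hindsight. Consistency therefore forces $\nu_j\le\eta/\delta+o(1)$.

In the rounds in which $x$ is played, independence gives $d=0$ with probability at least $(\alpha-\delta)^N$. So the deviation earns at least
$$(1-N\eta/\delta)\,\beta F(\alpha-\delta)^N .$$
Let $\eta\to0$ and then $\delta\to0$. The resulting lower bound on the ratio tends to
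$$\theta\beta F\alpha^N=\frac{(1-\sqrt\varepsilon)^2}{\alpha}\Big(\frac\alpha\varepsilon\Big)^N.\qquad∎$$

### F. Proofs of Lemma 4.1 and Theorem 4.2

We start with a fact that holds for any $n$. Call a punishment round $t$ *blind* for punisher $j$ if some profile $(a_j,a^t_{-j})$ has not been played before.

**Claim.** *Almost surely, only $O(\sqrt T)$ of the first $T$ rounds are blind for $j$.*

Given the past and $a_{-j}^t$, a blind round produces a new profile with probability at least $t^{-1/2}/|A_j|$. There are only $|A|$ profiles, so
$$\mathbb E\sum_tt^{-1/2}\,\mathbf 1\{t\text{ is blind}\}\le|A||A_j| .$$
The sum is thus finite almost surely. The number of blind rounds up to $T$ is at most $\sqrt T$ times this sum, which proves the claim.

*Proof of Lemma 4.1.* Suppose agent 1 departs. The sets $X_t$ increase, so they eventually equal some set $X$. By the claim, $a_1^t\in X_t$ in all but $o(T)$ of the first $T$ rounds. In particular, $X$ is nonempty.

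Let $y^t$ be the output of Blackwell's rule. Applying Blackwell's theorem after the last restart shows that $\frac1T\sum_{t\le T} a_1^t\otimes y^t$ approaches $C(X)$. The probability of uniform play tends to zero. By the strong law for bounded martingale differences, the empirical distribution almost surely has the same limit points as this average. These lie in $C(X)$, and $\sup_{x\in\Delta(X)}W_1(x)\le V_1$. ∎

*Proof of Theorem 4.2.* Both alternatives of Lemma 4.1 give agent 2's $\alpha$-inequalities, and the same holds with the roles exchanged. So the algorithm is $\alpha$-consistent.

Self-play gives agent $i$ the value $R_i(\mu)$. Under any deviation, the limit superior of its average payoff is almost surely at most $\max\{R_i(\mu),V_i\}$. By Fatou's lemma, its value obeys the same bound. The ratio is therefore at most $\rho_\alpha(\mathcal G)$, and Lemma 3.1 gives equality. ∎

### G. Proof of Theorem 4.3

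The negative statement follows from Theorem 3.5, since $c^*(\alpha)\ge2\alpha$.

For the positive statement, let $\alpha=1/2$. By the proof of Theorem 4.2, it suffices to find a target $\mu$ that satisfies both agents' swap inequalities and has $R_i(\mu)\ge V_i$ for both $i$. By compactness, it is enough to do this with $w_1=W_1(x)$ and $w_2=W_2(y)$ in place of $V_1$ and $V_2$, for arbitrary $x$ and $y$.

Let $b$ be a best response to $x$, and let $a$ be a best response to $y$. Write
$$(r,s)=(R_1,R_2)(x,y),\qquad (k_1,\bar s)=(R_1,R_2)(x,b),\qquad(\bar r,k_2)=(R_1,R_2)(a,y).$$
Then $r\le\bar r$ and $s\le\bar s$. Both $b$ and $(b+y)/2$ are $\frac12$-responses to $x$, and similarly for the other agent. Hence
$$w_1\le k_1,\qquad w_1\le\tfrac12(k_1+r),\qquad w_2\le\tfrac12(k_2+s).$$

Let $M_i=\max R_i$, attained at the profile $e^i$. Agent $i$'s swap inequalities hold at any distribution that pays it at least $M_i/2$. They also hold at any product distribution in which it best responds, and they are preserved under mixtures.

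If $w_i\le M_i/2$ for both agents, take $\mu=\frac12(e^1+e^2)$. Otherwise assume, by symmetry, that $w_1>M_1/2$. Agent 1's inequalities then follow from $R_1(\mu)\ge w_1$. One of three cases applies.

**Case 1: $w_2\le\bar s$.** Take $\mu=x\otimes b$.

**Case 2: $k_2\ge M_2/2$.** Take $\mu=\frac12(x\otimes b+a\otimes y)$. It pays $\frac12(k_1+\bar r)\ge w_1$ to agent 1 and $\frac12(\bar s+k_2)\ge w_2$ to agent 2. Agent 2's inequalities hold at both components.

**Case 3: $w_2>\bar s$ and $k_2<M_2/2$.** Here $x$ is not a $\frac12$-response to $y$, for otherwise $w_2\le s\le\bar s$. So $r<\bar r/2$. Choose $t\in(0,1)$ with $t\bar r+(1-t)r=\bar r/2$, and take
$$\mu=(1-t/2)\,x\otimes b+(t/2)\,e^2 .$$
Agent 2's inequalities hold at both components. Since $ta+(1-t)x$ is a $\frac12$-response to $y$,
$$w_2\le tk_2+(1-t)s\le(t/2)M_2+(1-t/2)\bar s=R_2(\mu).$$
Next, $k_1\ge w_1>M_1/2\ge\bar r/2$ and $1-t=\bar r/(2(\bar r-r))$. Therefore
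$$(1-t)k_1\ge\frac{\bar r^2}{4(\bar r-r)}\ge r .$$
It follows that $R_1(\mu)\ge\frac12\big(k_1+(1-t)k_1\big)\ge\frac12(k_1+r)\ge w_1$. ∎

### H. Proof of Theorem 4.4

For $\alpha\le1/2$, the algorithm of Theorem 4.3 is $\alpha$-consistent, so the claim follows from Theorem 4.2. Now let $\alpha\ge1/2$ and $c=c^*(\alpha)$.

Fix a certificate and mixed actions $x,y$. Put $w_1=\sigma_1W_1(x)$ and $w_2=\sigma_2W_2(y)$. By Lemma 3.4(2) and Theorems 4.2 and 3.5, it suffices to prove
$$\theta_1w_1+\theta_2w_2\le c.\tag{6}$$

Write $z_i=1-\beta_i=\varepsilon+\alpha\theta_i\in[\varepsilon,1]$. Then $\theta_i\le z_i$, so $\tau_i=\theta_i/z_i$ lies in $[0,1]$. Direct substitution gives
$$\frac1{z_i}=\tau_i+\frac{1-\tau_i}\varepsilon,\qquad 1-\theta_i=\frac{\beta_i}\alpha=\frac{(1-\tau_i)z_i}\varepsilon.\tag{7}$$
By (5), we have $2\alpha\le c$ and
$$h_i:=h(z_i)=\theta_i+\alpha\tau_i\beta_i/\varepsilon\le c .$$

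**Step 1: bounds on $w_1$ and $w_2$.** Inequality (3) extends to mixed profiles by averaging. At $(p_1,p_2)$ it gives $z_1u_1(p_1,p_2)+z_2u_2(p_1,p_2)\le1$. Choose $v_i\ge u_i(p_1,p_2)$ with $z_1v_1+z_2v_2=1$, and define
$$Q_i=1+\beta_iv_i,\qquad E_i=1+\beta_iQ_{-i}/z_i,\qquad P_i=\alpha E_i+\varepsilon Q_i .$$
Also define
$$r=u_1(x,y),\qquad s=u_2(x,y),\qquad \bar r=\max_au_1(a,y),\qquad\bar s=\max_bu_2(x,b),$$
and put $m_1=\min\{r,Q_1\}$ and $m_2=\min\{s,Q_2\}$.

Let $b$ be a best response to $x$. Applying (3) at $(p_1,b)$, $(x,b)$ and $(x,p_2)$, in that order, gives
$$z_1u_1(p_1,b)\le Q_2,\qquad u_1(x,b)\le E_1-z_2\bar s,\qquad u_1(x,p_2)\le Q_1 .$$
Both $\alpha b+\varepsilon y$ and $\alpha b+\varepsilon p_2$ are $\alpha$-responses to $x$. Together with the symmetric argument, this yields
$$w_1\le\alpha(E_1-z_2\bar s)+\varepsilon m_1,\qquad w_2\le\alpha(E_2-z_1\bar r)+\varepsilon m_2.\tag{8}$$

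**Step 2: four quantities are at most $c$.** Define
$$\begin{aligned}
T_0&=\alpha\theta_1E_1+\alpha\theta_2E_2,\\
T_1&=T_0+(\varepsilon\theta_1-\theta_2z_1)Q_1,\\
T_2&=T_0+(\varepsilon\theta_2-\theta_1z_2)Q_2,\\
T_3&=\theta_1P_1+\theta_2(1-\theta_1)(P_2-\alpha z_1Q_1).
\end{aligned}$$
Each is affine in $(v_1,v_2)$. It is therefore enough to check the two endpoints of the segment $\{v\ge0:z_1v_1+z_2v_2=1\}$.

At $v=(0,1/z_2)$ we have $Q_1=1$, $Q_2=E_2=P_2=1/z_2$ and $E_1=1+\beta_1/(z_1z_2)$. By (7),
$$\theta_1P_1=\theta_1+\alpha\tau_1\beta_1/z_2=(1-\tau_2)h_1+\tau_2(\alpha\tau_1+\varepsilon\theta_1).$$
Substituting, we obtain
$$\begin{aligned}
T_0&=(1-\tau_2)(h_1-\varepsilon\theta_1)+\tau_2\,[\alpha\tau_1+\alpha],\\
T_1&=(1-\tau_2)h_1+\tau_2\,[\alpha\tau_1+\alpha+\varepsilon\theta_1-z_1z_2],\\
T_2&=(1-\tau_2)(h_1-\varepsilon\theta_1-\theta_1)+\tau_2\,[1+\tau_1(\alpha-z_1)],\\
T_3&=(1-\tau_2)h_1+\tau_2\,[1+\beta_1(\alpha\tau_1-z_1z_2)].
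\end{aligned}$$
Each square bracket is at most $2\alpha$:

- For $T_0$, use $\tau_1\le1$.
- For $T_1$, use also $\varepsilon\theta_1\le z_2z_1$.
- For $T_2$, use $\alpha-z_1\le2\alpha-1$ and $2\alpha-1\ge0$.
- For $T_3$, use $\alpha\tau_1-z_1z_2\le1-\varepsilon(1/z_1+z_1)\le2\alpha-1$.

So all four quantities are at most $c$ at this endpoint.

At $v=(1/z_1,0)$, the bounds on $T_0,T_1,T_2$ follow by exchanging the agents. Here $Q_1=P_1=1/z_1$ and $P_2=1+\alpha\beta_2/(z_1z_2)$. By (7),
$$T_3=\tau_1+(1-\tau_1)\big(z_1\theta_2+\alpha\tau_2\beta_2/\varepsilon\big)\le\tau_1+(1-\tau_1)h_2\le c .$$

We also record that
$$P_2\ge Q_2\qquad\text{and}\qquad z_1Q_1\le1\le P_2.\tag{9}$$
These hold at both endpoints, and hence on the whole segment.

**Step 3: proof of (6).** Up to exchanging the agents, there are three cases.

**Case 1: each of $x,y$ is an $\alpha$-response to the other.** Then $w_1\le r$ and $w_2\le s$, and $x\otimes y$ is an $\alpha$-CCE. Lemma 3.4(1) bounds the left side of (6) by $1$.

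**Case 2: neither is an $\alpha$-response to the other.** Then $m_1\le\alpha\bar r$ and $m_2\le\alpha\bar s$. By (8),
$$\theta_1w_1+\theta_2w_2\le T_0+(\varepsilon\theta_1-\theta_2z_1)m_1+(\varepsilon\theta_2-\theta_1z_2)m_2 .$$
The two coefficients sum to $\theta_1(\varepsilon-z_2)+\theta_2(\varepsilon-z_1)\le0$, so at most one of them is positive. Since $0\le m_i\le Q_i$, the right side is at most $\max\{T_0,T_1,T_2\}\le c$.

**Case 3: $x$ is an $\alpha$-response to $y$, but $y$ is not one to $x$.** Then $w_2\le s\le\alpha\bar s$. Using this, together with $m_1\le\bar r$ and $m_2\le Q_2$, in (8) gives
$$w_1\le\alpha E_1-z_2w_2+\varepsilon m_1,\qquad w_2\le P_2-\alpha z_1m_1 .$$
Put $D=\max\{0,\theta_2-\theta_1z_2\}$. Since $z_2\ge\theta_2$, we have $D\le\theta_2(1-\theta_1)$. The last display yields
$$\theta_1w_1+\theta_2w_2\le\alpha\theta_1E_1+\varepsilon\theta_1m_1+D(P_2-\alpha z_1m_1).$$
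The right side is affine in $m_1\in[0,Q_1]$, so we check its two extremes.

- At $m_1=Q_1$, it is at most $T_3$, by (9).
- At $m_1=0$, it is at most $T_0$ if $D=0$. If $D>0$, it equals $\alpha\theta_1E_1+\theta_2P_2-\theta_1z_2P_2$, which is at most $T_2$ by (9).

This proves (6). ∎

### I. Proof of Theorem 4.5

Let $M$ be the largest payoff in the game.

*Consistency.* Let agent $j$ follow the algorithm. If nobody departs, play converges to an $\alpha$-CCE. Otherwise, the claim in Appendix F shows that the vector fed to $j$'s regret matching equals $R_j(\cdot,a^t_{-j})$ in all but $o(T)$ rounds. So, almost surely,
$$\sum_{t\le T}R_j(b^t_j,a^t_{-j})\ge\max_{a_j}\sum_{t\le T}R_j(a_j,a^t_{-j})-o(T).$$
Agent $j$'s mixed action is coordinatewise at least $(1-t^{-1/2})\alpha b_j^t$, and payoffs are positive. The martingale strong law now gives $\alpha$-consistency.

*Payoff of a deviator.* Suppose only agent $i$ deviates. The functional $\bar V_i$ is monotone, and $\hat R_i^t\le R_i$. In each punishment round we therefore have
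$$\mathbb E[\hat R_i^t(a^t)\mid\text{past}]\le\bar V_i(R_i)+nMt^{-1/2}.$$
Moreover, $R_i(a^t)=\hat R_i^t(a^t)$ in all but at most $|A|$ rounds. The martingale strong law and Fatou's lemma bound the deviator's value by $\max\{R_i(\mu),\bar V_i(R_i)\}$.

*The target.* The functional $\bar V_i$ is positively homogeneous. By Lemma 3.4(2), it remains to show that $\sum_i\theta_i\bar V_i(u_i)\le c$ for every certificate. Define $z_i$ and $\tau_i$ as in Appendix H. The identities (7) hold for every $\alpha$.

For arbitrary mixed actions $y_j$, put $\hat y_j=z_jy_j+\beta_jp_j$. Averaging (3) over the product of the $\hat y_j$ gives
$$\sum_iz_i\,u_i(y_i,\hat y_{-i})\le1.\tag{10}$$

Let $\omega_j=\max\{1,\alpha/z_j\}$. Given $b_j$, we can choose $y_j$ so that $\alpha b_j+\varepsilon p_j\le\omega_j\hat y_j$ coordinatewise:

- If $z_j\ge\alpha$, take $y_j=(\alpha b_j+(z_j-\alpha)p_j)/z_j$, which gives equality.
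- If $z_j<\alpha$, take $y_j=b_j$ and use $\beta_j>\varepsilon$.

Choose $\pi=p_{-i}$ in (4), and apply (10), whose terms are nonnegative. This gives $\bar V_i(u_i)\le z_i^{-1}\prod_{j\ne i}\omega_j$.

By (7), $\omega_j$ is a convex function of $\tau_j$. It equals $\kappa$ at $\tau_j=0$ and $1$ at $\tau_j=1$. Hence
$$\sum_i\theta_i\bar V_i(u_i)\le\sum_i\tau_i\prod_{j\ne i}\big(\tau_j+(1-\tau_j)\kappa\big).$$
The right side is affine in each $\tau_j$, so its maximum over $[0,1]^n$ is attained at a vertex. At a vertex with $\ell$ ones it equals $\ell\kappa^{n-\ell}$. This proves $c$-rationality.

If $\alpha\le1/2$, then $\kappa=1$ and $c=n$. If $\alpha>1/2$, then $\kappa>1$ and $c\le\kappa^n\sup_{\ell\ge1}\ell\kappa^{-\ell}$, where the supremum is finite. Theorem 3.6 supplies the matching lower bound. ∎
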